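# MixSpec: Horizon-Free Adaptive Speculative Decoding via a Second Draft

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding accelerates a language model by verifying drafted tokens in parallel, and the best drafter varies from prompt to prompt. Existing bounds on the number of target calls lost to online drafter selection need assumptions on the acceptance lengths, and they grow with the output length. We show that both limitations disappear when a call may verify two drafts. For every text, every countable family of drafters and every prior $\pi$, our algorithm MixSpec verifies $m$ drafts per call and makes exactly
$$-\log_m \sum_i \pi_i\, m^{-\mathrm{ST}_i}$$
calls in expectation, where $\mathrm{ST}_i$ is the number of calls that drafter $i$ needs alone. With two drafts and $K$ drafters, the stopping time regret is at most $\log_2 K$, however long the output is. For large $K$, this is optimal within a factor of two among all tree-verification decoders of the same width. We also obtain length-independent regret against a drafter that changes along the text and, for monotone drafters, with an arbitrarily small rate of extra drafter evaluations.

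## 1 Introduction

A Large Language Model (LLM) produces one token per forward pass. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces the number of passes by letting a cheap drafter propose tokens, which the target model checks in one call. The saving depends on how well the drafter fits the text. Retrieval suits editing tasks, a trained head suits open-ended writing, and one response may contain both.

Hou et al. (2025) proposed choosing the drafter online. They introduced the *stopping time regret*, the number of target calls made in excess of the best fixed drafter. For $N$ tokens, $K$ drafters and speculation length $L$, they proved a gap-dependent $O(\log N)$ bound when mean acceptance lengths are stationary. They also proved an $O(L\sqrt{NK\log K})$ bound when the acceptance length of each arm in each *round* is fixed in advance.

Neither assumption holds for a general text. Acceptance depends on the *position* at which a round starts, and that position depends on earlier choices. Liu et al. (2025) observed that all drafters can be evaluated on the verified text without calling the target. Their guarantee concerns acceptance averaged over positions, which does not control the number of calls (Section 3). Appendix A reviews other work.

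This leaves the basic question open: on an arbitrary text, how many target calls does it cost not to know the best drafter? Several drafts can be merged into one tree and verified together (Miao et al., 2024), so we ask this for every number of drafts per call. Our contributions are the following.

- **A mixture identity for the stopping time.** With two drafts per call, MixSpec is within $\log_2(1/\pi_i)$ expected calls of every drafter $i$, on every text (Theorem 4.1). The bound involves neither $N$, nor $L$, nor any gap. A variant holds with high probability.
- **Changing drafters.** With four drafts per call, the regret against any assignment of drafters to $Q$ segments of the text is $O(Q\log K)$ (Theorem 4.3). There is no $\log N$ charge for locating the change points.
- **Lower bounds.** Every decoder that verifies $m$ paths per call has worst-case regret at least $(\frac12-o(1))\log_m K$. With one path per call, the regret is $\Omega(\sqrt N)$ (Theorem 4.4).
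- **Sparse evaluation.** For monotone drafters, the regret stays independent of $N$ with two drafts per call and an arbitrarily small rate of extra drafter evaluations (Theorem 5.2).

## 2 Preliminaries

**LLM Decoding.** We fix the prompt and the random seed of the target model, so that each token is a function of its prefix. This determines the output $x_{1:N}$, where $x_N=\mathrm{EOS}$ and $N<\infty$ is unknown to the decoder. Greedy decoding and sampling at any temperature are both covered.

**Speculative Decoding.** A *draft* is a finite prefix-closed set $\mathcal T$ of token strings, that is, a tree. Without loss of generality it contains no EOS. Verifying $\mathcal T$ at position $s$ takes one target call and reveals the text up to
$$\min\{t>s: x_{s+1:t}\notin\mathcal T\}.$$
The revealed tokens are the accepted tokens and the bonus token. To verify several drafts in one call means to verify their union.

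**Notations.** We write $[K]=\{1,\dots,K\}$ and $\ln$ for the natural logarithm. Intervals of positions consist of integers. Unless stated otherwise, expectations are over the coins of the selection algorithm, which are independent of the seed.

## 3 Checkpoints for Adaptive Speculative Decoding

A *drafter* is a complete hyperparameter specification, such as a draft model with a tree shape. We need one property.

**Assumption 3.1 (Replayable Drafters).** Once all seeds are fixed, the draft that a drafter proposes at position $s$ of its own run is determined by $x_{1:s}$. It can be computed without further target calls once $x_{1:s}$ has been verified.

The draft may depend on the drafter's earlier drafts and on the target's hidden states along the verified text. The assumption covers prompt lookup, REST, suffix trees and the top-$k$ trees of EAGLE-2, which are the four arms used by Hou et al. (2025). It places no restriction on acceptance lengths. Appendix B describes what it excludes.

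Run drafter $i$ alone. Its *checkpoints* $C_i\subseteq\{0,\dots,N\}$ are $0$ and the positions at which its calls end. Define
$$U_i(s)=|C_i\cap(0,s]|,\qquad \mathrm{nxt}_i(s)=\min\{c\in C_i:c>s\},\qquad \mathrm{ST}_i=U_i(N).$$
For an algorithm that makes $\mathrm{ST}$ target calls, the stopping time regret is
$$\mathrm{Reg}=\mathbb E[\mathrm{ST}]-\min_i \mathrm{ST}_i .$$
The benchmark is the best drafter for the realized text. An upper bound on this regret, averaged over seeds, therefore also bounds the regret of Hou et al. (2025).

For $s<N$, let $c\le s$ be the last checkpoint of $i$. The string $x_{c+1:s}$ is a node of the draft made at $c$. We call the subtree below this node the *remaining draft* of $i$ at $s$.

**Proposition 3.2.** The output is $x_{1:N}$ whichever drafts are verified. The set $C_i\cap[0,t]$ can be computed from $x_{1:t}$. Verifying the remaining drafts of a finite set $\mathcal A$ of drafters at $s$ reveals the text up to $\max_{i\in\mathcal A}\mathrm{nxt}_i(s)$.

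We call the computation of checkpoints from verified text *replay*. All proofs are in Appendices C and D.

**Question:** *Can a decoder that verifies a bounded number of drafts per call have regret independent of $N$ on every text?*

**Why is a standard experts algorithm not enough?** Suppose that drafter $i\in[K]$ proposes long chains and errs exactly at the positions congruent to $i$ modulo $K$. Each drafter alone advances $K$ tokens per call. All have the same acceptance length averaged over positions, so uniform selection has no regret in that metric. Yet it advances only $(K+1)/2$ tokens per call, and the better of two uniform draws advances about $2K/3$. Both have linear stopping time regret, although all drafters are equally good. The drafters' calls end at different positions, and a selection rule must account for this.

## 4 Selecting with Full Replay

In this section all drafters are replayed on the verified text, as in Liu et al. (2025). The family is finite or countable, with prior weights $\pi_i>0$ that sum to one.

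### 4.1 Upper Bounds for Full Replay

**Algorithm Design.** Fix a real width $m>1$ and a parameter $\theta\ge0$, which controls the tail of the stopping time. Set
$$\varepsilon=\frac{m-1}{1+\theta},\qquad \lambda=1+\varepsilon,\qquad w_i(s)=\pi_i\lambda^{-U_i(s)},\qquad W(s)=\sum_i w_i(s).$$
Let $\mathsf P_s$ be the distribution $w(s)/W(s)$ on drafters. Call $i$ *fresh* at $s$ if $s\in C_i$. If some drafter is fresh at $s$, define for $t\ge s$
$$\varphi_s=\mathsf P_s(i\text{ is fresh}),\quad a_s(t)=\mathsf P_s(\mathrm{nxt}_i(s)\le t\mid i\text{ is fresh}),\quad g_s(t)=\mathsf P_s(\mathrm{nxt}_i(s)>t).$$
Let $J\in\{\lfloor m\rfloor-1,\lceil m\rceil-1\}$ be a random variable with mean $m-1$. The algorithm uses two distribution functions:
$$G_s(t)=a_s(t)\,\mathbb E\big[(1-g_s(t))^J\big],\qquad
F_s(t)=\frac{\int_0^{\varepsilon\varphi_sa_s(t)}(1+\varepsilon g_s(t)+u)^{-1-\theta}\,du}{\int_0^{\varepsilon\varphi_s}(1+u)^{-1-\theta}\,du}. \tag{1}$$
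For $m=2$ and $\theta=0$, these are $G=a(1-g)$ and $F=\ln\big(1+\frac{\varphi a}{1+g}\big)/\ln(1+\varphi)$.

> **Algorithm 1: MixSpec**
>
> **Inputs:** drafters, prior $\pi$, width $m$, parameter $\theta$.
>
> **Procedures:** Set the pointer $s=0$. Repeat until $x_s=\mathrm{EOS}$:
> 1. Draw one drafter from $\mathsf P_s$ conditioned on being fresh. Independently, draw $J$ and then $J$ more drafters i.i.d. from $\mathsf P_s$.
> 2. Verify their remaining drafts at $s$ in one call. Let $R$ be the position reached.
> 3. Replay the drafters up to $R$.
> 4. Draw $V$ uniformly from $(G_s(R-1),G_s(R)]$ and move the pointer to $\min\{t:F_s(t)\ge V\}$.

The fresh drafter prevents the loss seen in Section 3, and the other drafters let probability move toward better ones. Line 4 may leave the pointer behind $R$, although no verified token is discarded or resampled. It replaces the law $G_s$ of the true progress by the slower law $F_s$, under which the visit probabilities of the pointer telescope.

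**Theoretical Analysis.**

**Theorem 4.1 (Mixture Identity).** *Under Assumption 3.1, MixSpec verifies at most $\lceil m\rceil$ drafts per call, and $m$ on average. On every text,*
$$\mathbb E[\mathrm{ST}]=-\log_m\sum_i\pi_i\,m^{-\mathrm{ST}_i}\qquad\text{if }\theta=0,$$
$$\mathbb E\big[\lambda^{\theta\,\mathrm{ST}}\big]=\Big(\sum_i\pi_i\lambda^{-\mathrm{ST}_i}\Big)^{-\theta}\qquad\text{if }\theta>0.$$
*In particular, with two drafts per call:*

1. *For $\theta=0$, we have $\mathbb E[\mathrm{ST}]\le \mathrm{ST}_i+\log_2(1/\pi_i)$ for every $i$.*
2. *For $\theta=1$, with probability at least $1-\delta$, we have $\mathrm{ST}\le \mathrm{ST}_i+\log_{3/2}\frac1{\pi_i\delta}$ for every $i$.*

Choosing among 16 drafters thus costs at most four expected calls over the entire response. The first identity has the form of the code length of a Bayesian mixture, with target calls in place of code symbols.

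Any rule that chooses hyperparameters from the prefix is itself a drafter. The theorem therefore gives regret $\log_2|\Pi|$ against any finite class $\Pi$ of contextual policies, at the price of replaying the class.

Fractional widths cover the case in which a second draft makes a call slower.

**Corollary 4.2 (Priced Second Draft).** *Suppose that a call costs $1$ with one draft and $1+\kappa$ with two, where $0\le\kappa\le1$. Given $K\ge2$ drafters and a bound $S\ge\min_i\mathrm{ST}_i$, a suitable $m\le2$ gives expected cost at most*
$$\min_i\mathrm{ST}_i+2\sqrt{\kappa S\ln K}+3\ln K.$$

The value $\kappa=1$ is attained by verifying the two drafts in separate calls. With one draft per call, the regret on an arbitrary text is therefore $O(\sqrt{S\log K}+\log K)$.

The next result allows the best drafter to change within a response.

**Theorem 4.3 (Changing Drafters).** *For $K$ drafters satisfying Assumption 3.1, there is a decoder with at most four drafts per call and the following guarantee. On every text, for all $Q$, all $0=\tau_0<\dots<\tau_Q=N$ and all $i_1,\dots,i_Q\in[K]$,*
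$$\mathbb E[\mathrm{ST}]\le\sum_{r=1}^Q\big(U_{i_r}(\tau_r)-U_{i_r}(\tau_{r-1})\big)+Q\,(2\log_2K+4).$$

### 4.2 Lower Bounds for Full Replay

We consider $K$ drafters whose drafts are single paths, and two classes of algorithms of width $m$.

- A *general decoder* may inspect the drafters in full and verify arbitrary trees. Given the past, each tree has at most $m$ leaves in expectation.
- A *selector* verifies remaining drafts, chosen using only the text and checkpoints revealed so far. Given the past, it picks at most $m$ drafts in expectation.

MixSpec belongs to both classes. Let $\mathfrak R^{\rm gen}(K,m)$ and $\mathfrak R^{\rm sel}(K,m)$ be their minimax regrets over all targets and all such drafters. Let $\mathrm{Har}$ be the piecewise linear interpolation of the harmonic numbers.

**Theorem 4.4 (Lower Bound).** *For $m>1$, let $\alpha_m,\beta_m>0$ solve $(e^\alpha-1)/\alpha=m$ and $\beta/(1-e^{-\beta})=\mathrm{Har}(m)$. Then*
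$$\liminf_{K\to\infty}\frac{\mathfrak R^{\rm gen}(K,m)}{\ln K}\ge\frac1{\alpha_m}\ge\frac1{2\ln m},\qquad
\liminf_{K\to\infty}\frac{\mathfrak R^{\rm sel}(K,m)}{\ln K}\ge\frac1{\beta_m}.$$
*For $m=1$ and $K=2$, every general decoder has regret $\Omega(\sqrt N)$ on some instance of length $N$.*

The coefficients of $\ln K$ compare as follows. MixSpec has the optimal leading constant at both ends of the range of widths, within the indicated class.

| Width | MixSpec | Lower bound |
|---|---|---|
| $m=1+\varepsilon\le2$ | at most $1/\varepsilon+1/2$ | $1/\varepsilon$ (selectors) |
| $m=2$ | $1/\ln 2\approx1.44$ | $8/7\approx1.14$ (selectors) |
| $m\to\infty$ | $1/\ln m$ | $(1-o(1))/\ln m$ (general decoders) |

## 5 Selecting with Sparse Replay

Full replay runs every drafter over the whole text. We now show that almost all of this work can be avoided under a structural condition.

**Assumption 5.1 (Monotone Drafters).** Each drafter can be started at any position $s<N$. Its draft then depends only on $x_{1:s}$ and has depth at most $L$. The position $f_i(s)$ reached by verifying it is nondecreasing in $s$.

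A greedy autoregressive draft model with a fixed speculation length is monotone. If its first token at $s$ is wrong, then $f_i(s)=s+1$. If it is right, the draft at $s+1$ extends the rest of the draft at $s$.

**Algorithm Design.** The decoder pairs a slowly changing *champion* with a uniformly random *partner*. Let $D_{ij}(t)$ be the number of calls saved up to position $t$ by running $i$ and $j$ together instead of $i$ alone. Lemma D.1 approximates $D_{ij}$ by a sum of nonnegative reports. Each report comes from a *scan*, which starts at one position and evaluates the two drafters on the text that follows. Sampling the scans gives estimates whose noise is controlled by the savings, and the partner collects a $1/K$ share of those savings.

Let $\ell=L+1$ and $\delta\in(0,1]$, and set
$$M=30K\ell^2,\qquad \eta=\frac1{50K},\qquad \gamma=\frac{\delta}{4K^2M\ell}.$$

> **Algorithm 2: ScanSpec**
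>
> **Inputs:** $K\ge2$ monotone drafters, rate $\delta$.
>
> **Procedures:** Draw the partner $\iota$ and the champion $A(0)$ independently and uniformly. Set $p_i=1/K$ and $s=0$. Repeat until EOS is verified:
> 1. Verify the drafts of $A(s)$ and $\iota$ started at $s$.
> 2. For each newly verified position $t$, in increasing order:
>    - For each ordered pair $i\ne j$, launch the scan of Lemma D.1 from $t-1$, independently with probability $\gamma$.
>    - Advance all running scans to $t$. Let $X_{ij}(t)$ be the report received for $(i,j)$, or $0$ if there is none.
>    - If $A(t-1)=i$, set $A(t)=j$ with probability $\eta p_jX_{ij}(t)$ for each $j\neq i$, and otherwise keep $i$.
>    - Update $p_k\leftarrow p_k\big(1+\eta\sum_ip_i(X_{ik}(t)-X_{ki}(t))\big)$ for all $k$ simultaneously.
> 3. Move $s$ to the position reached.

**Theoretical Analysis.**

**Theorem 5.2.** *Under Assumptions 3.1 and 5.1, ScanSpec verifies at most two drafts per call. On every text, its scans make at most $\delta\min_i\mathrm{ST}_i$ drafter calls in expectation, and*
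$$\mathrm{Reg}=O\big(K^4(L+1)^3\log K/\delta\big).$$

Regret independent of $N$ therefore needs only $2+\delta$ drafter calls per target call, where $\delta$ is measured against the benchmark's calls. We have not optimized the polynomial, and this bound holds only in expectation.

## 6 Conclusions and Discussions

With one draft per call, not knowing the best drafter can cost an unbounded number of target calls. With two, it costs $\Theta(\log K)$ in the worst case, and no model of the acceptance process is needed. Our results are theoretical and count target calls. Several questions remain.

**Exact Constants.** For selectors of width two, the asymptotic coefficient of $\ln K$ lies between $8/7$ and $1/\ln2$. We also do not know whether two drafts suffice in Theorem 4.3.

**Cheaper Feedback.** The optimal dependence on $K$ and $L$ in Theorem 5.2 is open, as is the case with no replay at all.

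**Rejection Sampling.** It would be useful to extend Theorem 4.1 to drafts that are sampled independently of the target and verified by rejection sampling.

## A Related Works

**Speculative Decoding.** Besides Hou et al. (2025), Kim et al. (2026) bound the stopping time regret under i.i.d. acceptance rates, and Huang et al. (2026) bound a wall-time regret under stationary means. Qian et al. (2026) relate the speedup of a drafter trained online to its dynamic regret, under an i.i.d. assumption within each draft. Evaluating all drafters on the verified text is due to Liu et al. (2025). Verifying the merged trees of several drafters appears in Miao et al. (2024) and Zbib et al. (2026). We know of no earlier length-independent bound on the stopping time regret for arbitrary text.

**Online Learning.** The closest idea is that of Bhaskara et al. (2023). They show that playing the better of two experts gives $O(\log K)$ regret at every horizon, and they also analyze using the second expert with small probability. Their experts share a sequence of rounds, and the losses do not depend on the learner's past choices. In our problem the learner's choices determine where the rounds begin, and two independent draws can fail (Section 3).

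Exponential weights and the mixture potential come from Vovk (1990) and Littlestone and Warmuth (1994). Tracking a changing expert, and doing so through a prior on switching sequences, go back to Herbster and Warmuth (1998) and Vovk (1999). Those bounds pay a logarithm of the horizon per switch. ScanSpec uses label-efficient sampling (Cesa-Bianchi et al., 2005), proportional imitation (Schlag, 1998) and the second-order analysis of Cesa-Bianchi et al. (2007). Changing drafters acts somewhat like a switching cost, which forces regret of order $T^{2/3}$, up to logarithms, in ordinary bandits with $T$ rounds (Dekel et al., 2014).

## B Additional Discussions and Remarks

**Scope of Assumption 3.1.** Sampled drafts are covered when they are coupled to the target through a shared seed, as in Daliri et al. (2024). Two kinds of schemes are not covered. The first is rejection sampling of independently sampled drafts, where the realized text depends on the drafts. The second consists of drafters that reuse the target's outputs on their own *rejected* tokens, since replay does not provide those outputs.

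**The Benchmark.** The benchmark verifies one draft per call, while our decoders verify more. Theorem 4.4 shows that some such advantage is necessary for bounded regret. Theorem 4.1 shows that any average width above one is sufficient.

## C Proofs of Main Results

### C.1 Proof of Proposition 3.2

Verification only reveals tokens of $x$, which gives the first claim. The second follows from Assumption 3.1 by induction over the checkpoints. For the third, $x_{s+1:t}$ lies in the remaining draft of $i$ exactly when $t<\mathrm{nxt}_i(s)$. It therefore lies in the union exactly when $t<\max_{i\in\mathcal A}\mathrm{nxt}_i(s)$. ∎

### C.2 Proof of Theorem 4.1

We identify the law of one pointer move, express it through a potential, and then compute the visit probabilities.

**Step 1: The pointer moves according to $F_s$.** Fix $s<N$ with $\varphi_s>0$. As $t$ grows, $a_s(t)$ is nondecreasing and $g_s(t)$ is nonincreasing. Also $a_s(s)=0$, $a_s(N)=1$ and $g_s(N)=0$. Hence $F_s$ is a distribution function on $(s,N]$, and it jumps only where some drafter is fresh. By Proposition 3.2 and independence, $R$ has distribution function $G_s$.

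Write $a,g$ for $a_s(t),g_s(t)$. We have $1+\varepsilon g+u\le(1+\varepsilon g)(1+u)$, and $(1+u)^{-1-\theta}$ is decreasing in $u$. Thus (1) gives
$$F_s(t)\ge a(1+\varepsilon g)^{-1-\theta}\ge a\,e^{-(m-1)g}.$$
On the other hand,
$$G_s(t)=a(1-g)^{\lfloor m\rfloor-1}\big(1-(m-\lfloor m\rfloor)g\big)\le a\,e^{-(m-1)g}.$$
So $F_s(R)\ge G_s(R)\ge V$, and the new pointer is at most $R$. Line 4 therefore uses $F_s(t)$ and $G_s(t)$ only for $t\le R$, where replay determines them.

The variable $V$ is uniform on $(0,1]$, so the new pointer has distribution function $F_s$. The pointer positions $0=s_0<s_1<\dots<s_{\mathrm{ST}}=N$ thus form a Markov chain with these transition laws. Some drafter is fresh at each of them.

**Step 2: A potential for the transitions.** Set $w_i(-1)=\lambda\pi_i$, $\mathrm{nxt}_i(-1)=0$ and $\mathrm{nxt}_i(N)=\infty$. Define
$$Z(s,t)=\sum_iw_i(s)\big(1+\varepsilon\,\mathbb 1\{\mathrm{nxt}_i(s)>t\}\big),\qquad h(z)=\int_1^zu^{-1-\theta}\,du .$$
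Let $0\le s\le t\le N$. A drafter that is not fresh at $s$ contributes equally to $Z(s-1,t)$ and $Z(s,t)$. A fresh one contributes $\lambda w_i(s)$ to $Z(s-1,t)$. Therefore
$$Z(s-1,t)-Z(s,t)=\varepsilon\sum_{i\text{ fresh at }s}w_i(s)\,\mathbb 1\{\mathrm{nxt}_i(s)\le t\}. \tag{2}$$
From the definition and (2), for $0\le t\le N$,
$$Z(t-1,t)=Z(t,t)=\lambda W(t),\qquad Z(-1,t)=\lambda. \tag{3}$$

Suppose that $s<N$ and $\varphi_s>0$. Then
$$Z(s,t)=W(s)(1+\varepsilon g),\quad Z(s-1,t)=W(s)(1+\varepsilon g+\varepsilon\varphi_sa),\quad W(s-1)=W(s)(1+\varepsilon\varphi_s).$$
Rescaling both integrals in (1) by $W(s)$ yields
$$\big[h(W(s-1))-h(W(s))\big]F_s(t)=h(Z(s-1,t))-h(Z(s,t)). \tag{4}$$
If $\varphi_s=0$, both sides of (4) vanish, however $F_s$ is defined.

**Step 3: The visit probabilities.** Let $\mu(t)=\sum_{k\ge0}\lambda^{\theta k}\,\mathbb P(k\le\mathrm{ST},\,s_k=t)$. We claim that
$$\mu(t)=\frac{h(W(t-1))-h(W(t))}{h(\lambda)},\qquad 0\le t\le N. \tag{5}$$
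Both sides equal $1$ at $t=0$. For $t\ge1$, the Markov property gives
$$\mu(t)=\lambda^\theta\sum_{s=0}^{t-1}\mu(s)\big(F_s(t)-F_s(t-1)\big).$$
Substitute the induction hypothesis and (4). Both sums over $s$ telescope, and (3) gives
$$\begin{aligned}
h(\lambda)\mu(t)&=\lambda^\theta\big[h(Z(-1,t))-h(Z(t-1,t))-h(Z(-1,t-1))+h(Z(t-1,t-1))\big]\\
&=\lambda^\theta\big[h(\lambda W(t-1))-h(\lambda W(t))\big]\\
&=h(W(t-1))-h(W(t)).
\end{aligned}$$
This proves (5).

**Step 4: The two identities.** If $\theta=0$, then $h=\ln$, $\lambda=m$, and $\mu(t)$ is the probability of visiting $t$. Hence
$$\mathbb E[\mathrm{ST}]=\sum_{t=1}^N\mu(t)=-\log_mW(N).$$
Now let $\theta>0$. Every drafter is fresh at $N$, so $W(N-1)=\lambda W(N)$. Then (5) gives $\mathbb E[\lambda^{\theta\,\mathrm{ST}}]=\mu(N)=W(N)^{-\theta}$.

The two special cases follow from $W(N)\ge\pi_i\lambda^{-\mathrm{ST}_i}$ and Markov's inequality. ∎

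### C.3 Proof of Corollary 4.2

Take the uniform prior, $\theta=0$ and $m=1+\varepsilon\le2$. Each call draws a second draft with probability $\varepsilon$, independently of the past. The expected cost is thus at most $(1+\kappa\varepsilon)\mathbb E[\mathrm{ST}]$. By Theorem 4.1 and $1/\ln(1+\varepsilon)\le1/\varepsilon+1/2$, this is at most
$$\min_i\mathrm{ST}_i+\kappa\varepsilon S+(1/\varepsilon+2)\ln K.$$
Choose $\varepsilon=\min\{1,\sqrt{\ln K/(\kappa S)}\}$, with $\varepsilon=1$ if $\kappa=0$. ∎

### C.4 Proof of Theorem 4.3

We apply Theorem 4.1 to composite drafters that encode each change point by a number of saved calls. The savings then pay for the encoding.

**Step 1: Programs.** A *program* is a finite list of stages $(i,j,z)\in[K]^2\times\{1,2,\dots\}$, followed by a final stage $i\in[K]$.

In a stage $(i,j,z)$ that starts at position $p$, each call verifies the remaining drafts of $i$ and $j$. Viewed as an interval $(u,v]$, each such call contains a checkpoint of $i$ and a checkpoint of $j$. The *surplus* at a position $t$ reached in this stage is $U_i(t)-U_i(p)$ minus the number of calls made in the stage. It starts at zero and is nondecreasing. The stage ends when the surplus is at least $z$. The final stage follows the remaining drafts of its drafter to the end of the text.

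Give a non-final stage weight $2^{-z}/(2K^2)$ and a final stage weight $1/(2K)$. The products of these weights form a prior on programs. Each program satisfies Assumption 3.1 and proposes unions of at most two drafts. MixSpec with $m=2$ and $\theta=0$ therefore uses at most four drafts per call. For every program with at most $Q$ stages,
$$\mathbb E[\mathrm{ST}]\le(\text{calls of the program})+\sum z+Q(1+2\log_2K). \tag{6}$$

**Step 2: Choosing a stage.** Let $\mathcal B(u,v)$ count the positions in $(u,v]$ that are checkpoints of the drafter assigned to their segment $(\tau_{r-1},\tau_r]$. The benchmark in the theorem is $\mathcal B(0,N)$.

Suppose that a stage starts at $p\in[\tau_{r-1},\tau_r)$, and put $i=i_r$. Let $r'>r$ be the first later segment in which $i$ has at least three more checkpoints than $i_{r'}$. If there is none, use the final stage $i$. It makes at most $\mathcal B(p,N)+2(Q-r)$ calls.

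Otherwise put $j=i_{r'}$ and $(\tau,\tau']=(\tau_{r'-1},\tau_{r'}]$. Run the pair $(i,j)$ from $p$, and let $t_0\in[p,\tau]$ be the last position it visits up to $\tau$. Let $z$ be one more than the surplus at $t_0$. Then
$$(\text{calls from }p\text{ to }t_0)+z=U_i(t_0)-U_i(p)+1\le\mathcal B(p,\tau)+2(r'-r-1)+1 .$$

Consider the calls of the pair that meet $(\tau,\tau']$. All but the first and last lie inside this segment and contain a checkpoint of $j$. There are thus at most $\mathcal B(\tau,\tau')+2$ of them, and they cover at least $\mathcal B(\tau,\tau')+3$ checkpoints of $i$. One of them must raise the surplus, so the stage ends with one of these calls, at some $t>\tau$. The same counting shows that there are at most $\mathcal B(\tau,t)+2$ calls from $t_0$ to $t$. Hence
$$(\text{calls of the stage})+z\le\mathcal B(p,t)+3(r'-r).$$

**Step 3: Summation.** The next stage starts with segment index at least $r'$. If $t=N$, we append any final stage, which makes no calls. The resulting program has at most $Q$ stages, and its calls plus $\sum z$ total at most $\mathcal B(0,N)+3Q$. Substituting into (6) proves the theorem. ∎

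### C.5 Proof of Theorem 4.4

**Step 1: A common reduction.** Suppose that for each $n$ we have a random instance of length $N=n+1$ with two properties:

- The variables $\mathrm{ST}_i-1$ are i.i.d. $\mathrm{Bin}(n,q)$.
- Given the past, each call reveals at most $v$ new tokens in expectation.

Summing over calls gives $\mathbb E[\mathrm{ST}]\ge N/v$, where the expectation now includes the instance. We show that the minimax regret is at least $(\ln K)/\vartheta$ for all large $K$ whenever $\vartheta>0$ satisfies
$$\ln(1-q+qe^{-\vartheta})+\vartheta/v>0. \tag{7}$$

Put $y=qe^{-\vartheta}/(1-q+qe^{-\vartheta})<q$. By (7), the binary relative entropy satisfies
$$\mathrm{kl}(y,q)=-\vartheta y-\ln(1-q+qe^{-\vartheta})<\vartheta(1/v-y).$$
Choose $c$ strictly between the two sides and set $n=\lfloor(\ln K)/c\rfloor$. By Lemma D.2, $K\cdot\mathbb P(\mathrm{Bin}(n,q)\le yn)\to\infty$. Hence $\mathbb E[\min_i\mathrm{ST}_i]\le yn+o(n)$. The average regret is at least $n(1/v-y-o(1))$, which exceeds $(\ln K)/\vartheta$ for large $K$.

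**Step 2: General decoders.** Let $x_{1:n}$ and $y^1_{1:n},\dots,y^K_{1:n}$ be independent uniform strings over $[d]$, and let $x_{n+1}=\mathrm{EOS}$. At position $s$, drafter $i$ proposes $y^i_{s+1:n}$. The target outputs the next token of $x$ on prefixes of $x$, and a fixed symbol on all other strings. The first property holds with $q=1-1/d$.

Given the drafters and all past observations, the unrevealed part of $x_{1:n}$ is uniform. A tree with $k$ leaves has at most $k$ nodes at each depth. It therefore reveals at most $1+k\sum_{r\ge1}d^{-r}$ new tokens in expectation, and we may take $v=1+m/(d-1)$.

As $d\to\infty$, the left side of (7) equals $(e^\vartheta-1-m\vartheta)/d+O(d^{-2})$. So every $\vartheta>\alpha_m$ satisfies (7) for large $d$. Finally, $m^2-1>2m\ln m$ for $m>1$, which gives $\alpha_m<2\ln m$.

For $m=1$, take $d=K=2$. Then $\mathbb E[\mathrm{ST}]\ge N/2$, while
$$\mathbb E[\min_i\mathrm{ST}_i]=1+\tfrac n2-\tfrac12\mathbb E|\mathrm{ST}_1-\mathrm{ST}_2|=\tfrac N2-\Omega(\sqrt N).$$

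**Step 3: Selectors.** Fix the text, and let each $y^i_s$ be wrong independently with probability $q$. A selector has no information about errors beyond the verified text. Each chosen draft therefore extends that text by at most a geometric variable with parameter $q$, independently across distinct drafters.

Such a variable has the form $\lceil E/(-\ln(1-q))\rceil\le1+E/q$, where $E$ is standard exponential. The maximum of $k$ standard exponentials has mean $\mathrm{Har}(k)$. Since $\mathrm{Har}$ is increasing and concave, we may take $v=1+\mathrm{Har}(m)/q$. As $q\to0$, the left side of (7) equals
$$q\big(\vartheta/\mathrm{Har}(m)-1+e^{-\vartheta}\big)+O(q^2).$$
So every $\vartheta>\beta_m$ satisfies (7) for small $q$.

For the table in Section 4.2, the inequality $\beta/(1-e^{-\beta})>1+\beta/2$ gives $\beta_{1+\varepsilon}<\varepsilon$ when $\varepsilon\le1$. Direct evaluation gives $\beta_2<7/8$, and $\alpha_m\sim\ln m$ as $m\to\infty$. ∎

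### C.6 Proof of Theorem 5.2

For each pair $i\ne j$, apply Lemma D.1 to $f=f_i$ and $\bar f=\max(f_i,f_j)$. With our choice of $M$, we have $\beta=1/(10K)=5\eta$. Write $D_{ij}$ and $\psi_{ij}$ for the resulting savings and reports, and set $D_{ii}=\psi_{ii}=0$. The pairs $(i,k)$ and $(k,i)$ share the same $\bar f$, so
$$D_{ik}-D_{ki}=U_i-U_k. \tag{8}$$

**Step 1: The cost of the scans.** For each pair, at most $2M$ potential scans evaluate the two drafters at each position. The expected number of drafter calls is at most $4\gamma K^2MN=\delta N/\ell\le\delta\min_i\mathrm{ST}_i$.

**Step 2: The champion.** Fix a drafter $k$ and define
$$\Sigma_+=\mathbb E\sum_t\psi_{A(t-1),k}(t),\qquad \Sigma_-=\mathbb E\sum_t\psi_{k,A(t-1)}(t),\qquad \Sigma=\mathbb E\sum_{t}\sum_j\psi_{A(t-1),j}(t).$$
Clearly $\Sigma\ge\Sigma_+$. By induction on $t$, the vector $p$ is the conditional law of the champion given the launch coins. A scan has no effect before its only report, so its coin is independent of $p$ and the champion until then.

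Let $u_t=\sum_ip_iX_{ik}(t)$ and $v_t=\sum_ip_iX_{ki}(t)$, with $p$ taken before the update at $t$. Both lie in $[0,5]$, and
$$\mathbb E\sum_tu_t=\gamma\Sigma_+,\qquad \mathbb E\sum_tv_t=\gamma\Sigma_-.$$
We use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, together with $(u_t-v_t)^2\le5(u_t+v_t)$. The increment of $\ln p_k$ at $t$ is then at least $\eta[(1-\beta)u_t-(1+\beta)v_t]$. Since $p_k$ starts at $1/K$ and never exceeds $1$,
$$(1-\beta)\Sigma_+-(1+\beta)\Sigma_-\le\frac{\ln K}{\eta\gamma}. \tag{9}$$
By the same independence, the expected number of champion changes is at most $\eta\gamma\Sigma$.

**Step 3: Counting calls.** Split $[0,N)$ into maximal stretches $[u,v)$ on which the champion is a constant $i$. Write $\Delta$ for an increment from $u$ to $v$. The calls that start in a stretch follow the map $\max(f_i,f_\iota)$. By (11) below, there are at most $1+\Delta U_i-\Delta D_{i\iota}$ of them. With (8), this gives
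$$\mathrm{ST}-\mathrm{ST}_k\le\sum_{\text{stretches}}\big(1+\Delta D_{ik}-\Delta D_{ki}-\Delta D_{i\iota}\big).$$
On each stretch, Lemma D.1 gives
$$\frac{1}{1+\beta}\sum_{u<t\le v}\psi(t)-9M\le\Delta D\le\frac{1}{1-\beta}\sum_{u<t\le v}\psi(t)+10M.$$
The champion process is indexed by text position and does not depend on $\iota$. Averaging over $\iota$ and the other coins, we obtain
$$\mathbb E[\mathrm{ST}]-\mathrm{ST}_k\le\frac{\Sigma_+}{1-\beta}-\frac{\Sigma_-+\Sigma/K}{1+\beta}+29M(1+\eta\gamma\Sigma). \tag{10}$$

**Step 4: Combining the bounds.** We have $29M\eta\gamma\le1/(4K)$ and $1/(1+\beta)\ge3/4$. The terms of (10) that contain $\Sigma$ therefore total at most $-\Sigma/(2K)\le-\Sigma_+/(2K)$. After eliminating $\Sigma_-$ by (9), the coefficient of $\Sigma_+$ is at most
$$\frac1{1-\beta}-\frac1{2K}-\frac{1-\beta}{(1+\beta)^2}\le5\beta-\frac1{2K}=0.$$
Hence
$$\mathrm{Reg}\le29M+\frac{\ln K}{\eta\gamma}=870K\ell^2+\frac{6000K^4\ell^3\ln K}{\delta}.\qquad∎$$

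## D Supporting Lemmas

Call a map $f$ *admissible* if it is nondecreasing and $s<f(s)\le\min(s+\ell,N)$ for $0\le s<N$. Set $f(N)=f(\infty)=\infty$, and let $c_f(s,t)=|\{r\ge1:f^r(s)\le t\}|$. If $k=c_f(0,s)$, monotonicity gives $f^{k+r}(0)\le f^r(s)\le f^{k+r+1}(0)$. Hence, for $s\le t$,
$$c_f(0,t)-c_f(0,s)-1\le c_f(s,t)\le c_f(0,t)-c_f(0,s). \tag{11}$$
For the maps of Section 5, $c_f(s,t)$ can be computed from $x_{1:t}$ and the drafts at positions in $[s,t)$.

**Lemma D.1 (Local Reports).** *Let $f\le\bar f$ be admissible, and let $D(t)=c_f(0,t)-c_{\bar f}(0,t)$. Let $B=3\ell^2$, let $M\ge2B$ be an integer, and let $\beta=B/M$. For each $s<N$ there is a scan that evaluates the drafters at positions $s,s+1,\dots$ until it halts. It uses no text beyond its current position and no information from other scans. On halting, it may emit one report in $[0,5]$. If all scans are run, then:*

1. *At most $2M$ scans evaluate the drafters at any one position.*
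2. *At most one report is emitted at each position $t$. Denote it by $\psi(t)$, with $\psi(t)=0$ if there is none. For all $u\le v$, with $\Delta D=D(v)-D(u)$,*
$$(1-\beta)\Delta D-9M\le\sum_{u<t\le v}\psi(t)\le(1+\beta)\Delta D+9M .$$

*Proof.* Let $H(s,t)=c_f(s,t)-c_{\bar f}(s,t)$. Since $\bar f^r\ge f^r$, we have $H\ge0$. By (11),
$$|H(s,t)-(D(t)-D(s))|\le1. \tag{12}$$
In particular, $D$ falls by at most $1$ over any interval.

Call $[s,t]$ *heavy* if $H(s,t)\ge3$. List the inclusion-minimal heavy intervals as $[b_1,e_1],[b_2,e_2],\dots$, with both endpoints strictly increasing. We call the $e_r$ *ends*.

**Step 1: The scans.** The *state* of a start $s$ at time $t$ consists of $H(s,t)$ and the last points up to $t$ of the $f$-orbit and the $\bar f$-orbit of $s$. Both points lie in $(t-\ell,t]$. Two starts with equal states at some time have equal states at all later times.

The first phase of the scan from $s$ ends at the first $t$ at which one of the following holds:

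- $[s,t]$ contains a heavy interval;
- some start in $(s,t]$ has the same state as $s$;
- $t=N$.

The scan then halts without a report, unless $[s,t]$ is a minimal heavy interval $[b_r,e_r]$. In that case it continues to $e_{r+M}$ and reports $H(e_r,e_{r+M})/M$. If that end does not exist, it halts silently at $N$. All these tests concern only subintervals of the part already scanned.

The first phase of the scan from $b_r$ does end at $e_r$. Minimality rules out an earlier heavy subinterval. A match of states with some $s'>b_r$ would make $[s',e_r]$ heavy, which also contradicts minimality.

The scans still in their first phase after time $t$ have distinct states with $H\in\{0,1,2\}$, so there are at most $B$ of them. At most $M$ scans are in their second phase. This proves the first claim. Applying the bound $B$ at time $e_r-1$ also shows that
$$b_{r+B}\ge e_r. \tag{13}$$

**Step 2: Ends and savings.** Suppose that $(u,v]$ contains $q$ ends. We claim that
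$$\Delta D\le4q+3\qquad\text{and}\qquad q\le B(\Delta D+2). \tag{14}$$
For the first bound, remove from $[u,v]$ the $q$ unit steps that lead into an end. On each of them $D$ rises by at most $1$. None of the remaining $q+1$ pieces contains a heavy interval, so by (12), $D$ rises by at most $3$ on each.

The second bound is trivial if $q=0$. Otherwise, let $e_r$ be the first end in $(u,v]$ and let $n=\lfloor(q-1)/B\rfloor$. By (13), the minimal heavy intervals with indices $r+B,r+2B,\dots,r+nB$ lie in $[u,v]$ and overlap at most in endpoints. The function $D$ rises by at least $2$ on each, and falls by at most $1$ on each of the $n+1$ gaps. Thus $\Delta D\ge n-1$, and $q\le B(n+1)\le B(\Delta D+2)$.

By (12) and (14), every report is at most $(4M+4)/M\le5$. Distinct scans report at distinct ends.

**Step 3: Telescoping.** Define
$$\Psi(t)=\frac1M\sum_{r:\,e_{r+M}\le t}\big(D(e_{r+M})-D(e_r)\big).$$
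If there are at least $M$ ends up to $t$, then $\Psi(t)$ is the average of $D$ over the last $M$ of them minus its average over the first $M$. By (12) and (14), $D(t)$ minus the former average lies in $[-1,4M-1]$, and the latter average lies in $[-1,4M+3]$. If there are fewer than $M$ ends, then $\Psi(t)=0$ and $D(t)\in[-1,4M-1]$. In both cases,
$$D(t)-\Psi(t)\in[-2,8M+2].$$
By (12), each report differs from the corresponding term of $\Psi$ by at most $1/M$. Using (14) once more,
$$\Big|\sum_{u<t\le v}\psi(t)-\Delta D\Big|\le8M+4+\frac qM\le8M+4+\beta(\Delta D+2)\le\beta\,\Delta D+9M.\qquad∎$$

**Lemma D.2 (Cramér's theorem for the binomial law; Dembo and Zeitouni, 1998, Section 2.2).** *For $0<y<q<1$,*
$$\lim_{n\to\infty}\frac1n\ln\mathbb P\big(\mathrm{Bin}(n,q)\le yn\big)=-\mathrm{kl}(y,q),$$
*where $\mathrm{kl}(y,q)=y\ln\frac yq+(1-y)\ln\frac{1-y}{1-q}$.*
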